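# THE COST OF CERTIFYING A SUPPORT IN "INCOHERENT" DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the explicit recovery conditions of Gribonval and Nielsen can be improved. In a real dictionary $\mathbf D$ of coherence $M$, $\ell^1$ minimization recovers all vectors supported in a given set $S$ exactly when their null space constant $P_1(S,\mathbf D)$ is below $1/2$. For $t\ge1$, we show that all supports with $P_1\le 1/4$ and $M\,\mathrm{card}(S)\,P_1\le t$ can be certified in polynomial time with exponent $O(t^2)$. Under the Gap Exponential Time Hypothesis, an exponent of order $t^2$ is necessary for large $t$. This holds even for two orthonormal bases of $\mathbb R^N$ with coherence at most $(1+\delta)/\sqrt N$, for any fixed $\delta>0$. Under the randomized Exponential Time Hypothesis, we also show that in arbitrary dictionaries $P_1$ cannot be approximated in polynomial time within a factor $\mathrm{card}(S)^{1/3-\varepsilon}$.

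## 1. INTRODUCTION

A signal $y\in\mathbb R^N$ has many expansions in a redundant **dictionary**, that is, a spanning family $\mathbf D=[g_1,\dots,g_K]$ of $K>N$ unit vectors. The usual way to look for a sparse one is to solve

$$\text{minimize}\quad\|\alpha\|_1\quad\text{subject to } y=\mathbf D\alpha. \tag{1}$$

Gribonval and Nielsen [1, Lemma 1], [2] attached to each set of indices $S$ a number $P_1(S,\mathbf D)$ that governs this problem. Every $\alpha$ supported in $S$ is the unique solution of (1) for its own signal if and only if $P_1(S,\mathbf D)<1/2$. Since this number is not easy to evaluate, they gave explicit sufficient conditions in terms of the coherence $M$, extending [3, 4]. All these conditions require $\mathrm{card}(S)<1/M$.

Conditions that only count atoms leave little room for improvement: extremal examples are given in [5] for $\ell^1$ recovery and in [6, 7] for uniqueness of the sparsest expansion. A substantially better condition has to inspect $S$ and $\mathbf D$ themselves. One sign pattern on $S$ can be checked by linear programming [8], but there are $2^{\mathrm{card}(S)}$ patterns.

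In this paper we take "explicit" to mean "checkable in polynomial time" and ask what such conditions can achieve. The answer depends on the product $t=M\,\mathrm{card}(S)\,P_1(S,\mathbf D)$. A support may exceed the coherence bound by any factor and still be certified quickly, provided that $P_1$ is smaller by a comparable factor. The exponent of the running time is $O(t^2)$, and under a standard complexity hypothesis this order is optimal.

Section 2 fixes the notation and Section 3 states the results. Section 4 contains the proofs for arbitrary dictionaries. In Section 5 we build hard instances from two almost perfectly incoherent bases.

## 2. NOTATIONS

Dictionaries are real with rational entries, and $\langle\mathbf D\rangle$ is their length in bits. We write $x_S$ for the part of $x$ supported in $S$. The **coherence** is $M:=\max_{k\ne k'}|\langle g_k,g_{k'}\rangle|$, and we put

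$$P_1(S,\mathbf D):=\max_{x\in\mathrm{Ker}(\mathbf D),\,x\neq0}\frac{\|x_S\|_1}{\|x\|_1},\qquad \kappa:=M\,\mathrm{card}(S). \tag{2}$$

A **test** is an algorithm that accepts $(S,\mathbf D)$ only if $P_1<1/2$. An algorithm **separates** two classes of inputs if it accepts all of the first and rejects all of the second.

A 3-CNF formula with $m$ clauses is **$\gamma$-unsatisfiable** if every assignment violates at least $\gamma m$ clauses. The **$\gamma$-gap problem** is to separate satisfiable formulas from $\gamma$-unsatisfiable ones. Our lower bounds use the following unproved hypotheses.

- **Gap-ETH** [9, 10] states that, for some $\gamma,c_0>0$, the $\gamma$-gap problem cannot be solved in time $O(2^{c_0m})$.
- **ETH**, the Exponential Time Hypothesis, implies that 3-SAT cannot be solved in time $2^{o(m)}$ [11]. By the PCP theorem of quasi-linear size [12], there are then $\gamma,a_0>0$ such that the $\gamma$-gap problem cannot be solved in time
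$$2^{O(m/\log^{a_0}m)}. \tag{3}$$
- **Randomized ETH** gives the same conclusion for bounded-error randomized algorithms.

## 3. MAIN RESULTS

We begin with what can be done efficiently.

**Theorem 1** *For each odd $s\ge1$, one can compute from $(2K)^s$ linear programs a number $\rho_s$ such that*

$$\frac{P_1^2}{P_1+c_s\kappa}\le\rho_s\le P_1,\qquad c_s:=\int_0^1(1-\theta^2)^{\frac{s-1}2}d\theta\le\sqrt{\frac{\pi}{2s}}. \tag{4}$$

*Consequently, for fixed $t\ge1$ and $0<\delta<1/2$, there is a test running in time $\langle\mathbf D\rangle^{O(t^2/\delta^2)}$ that accepts whenever $P_1\le1/2-\delta$ and $\kappa P_1\le t$.*

In particular $P_1-\rho_s\le c_s\kappa$. Thus, for bounded $\kappa$, we can compute $P_1$ to any fixed accuracy in polynomial time. Our main result is a matching lower bound.

**Theorem 2** *Fix $0<\delta<1/2$. Consider only inputs with $\mathbf D=[\mathbf I,\mathbf U]$, where $\mathbf U$ is orthogonal, $M\le(1+\delta)/\sqrt N$, and $S$ lies in the first basis.*

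1. *Assume Gap-ETH. There are $c,t_0>0$ such that, for all $t\ge t_0$ and $\eta>0$, no algorithm running in time $O(\langle\mathbf D\rangle^{ct^2})$ separates the inputs with $P_1\le\eta$ and $\kappa P_1\le t$ from those with $P_1\ge1-\delta$.*
2. *Assume ETH and let $0<\varepsilon<1$. No polynomial-time algorithm separates the inputs with $P_1\le\min(\delta,\kappa^{-1+\varepsilon})$ from those with $P_1\ge1-\delta$.*

A test must reject when $P_1\ge1-\delta$, so both bounds apply to every test. Without any reference to coherence we have the following.

**Theorem 3** *Assume randomized ETH and let $0<\varepsilon<1/3$. For arbitrary dictionaries, no polynomial-time algorithm separates the inputs with $P_1\le\min(1/4,\mathrm{card}(S)^{-1/3+\varepsilon})$ from those with $P_1\ge2/3$.*

Let us compare these statements with earlier work. Tropp's exact recovery condition [13] is a test in our sense. The maximum of $P_1$ over *all* supports of a given size has tractable upper bounds [14] and is NP-hard to compute [15]. Here the support is part of the input.

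Our problem is a form of zonotope containment. If $b_k$ are the rows of a matrix whose columns span $\mathrm{Ker}(\mathbf D)$, then $P_1\le1/2$ means

$$\sum_{k\in S}[-b_k,b_k]\subset\sum_{k\notin S}[-b_k,b_k].$$

Deciding containment exactly is coNP-complete [16] and W[1]-hard with respect to the dimension [17]. Its approximation is studied in [18]. For the related hypercontractive matrix norms in dimension $n$, factors $2^{(\log n)^{1-\varepsilon}}$ are conditionally excluded in [19]. We know of no earlier lower bound by a power of $\mathrm{card}(S)$, and of no earlier matching bounds in terms of coherence.

## 4. ARBITRARY DICTIONARIES

Theorem 1 uses Maurey's method of sampling columns [20], which was applied to operator norms in [21]. We combine the samples by a majority vote.

**Proof of Theorem 1.** Let $a_k\in[-1,1]^S$ be the restriction to $S$ of the $k$-th column of $(\mathbf I-\mathbf D^T\mathbf D)/M$. Let $\mathrm{Maj}:[-1,1]^s\to[-1,1]$ be the multilinear extension of the majority function. For each choice of $s$ vectors among the $\pm a_k$, apply Maj coordinatewise to obtain $\sigma\in[-1,1]^S$, and compute

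$$\max\{\langle\sigma,x_S\rangle:\ \mathbf Dx=0,\ \|x\|_1\le1\}.$$

Let $\rho_s$ be the largest value found. Clearly $\rho_s\le P_1$.

The function $\varphi(\theta):=\mathrm{Maj}(\theta,\dots,\theta)$ is odd, and $\varphi(1)=1$. Its derivative is $s$ times the probability of a tie among $s-1$ independent signs of mean $\theta$. Hence $\varphi'(\theta)=(1-\theta^2)^{(s-1)/2}/c_s$. The bound on $c_s$ in (4) is the classical one for Wallis integrals.

For $\theta,v\ge0$ with $\theta+v\le1$, we have $1-(\theta+v)^2\le(1-\theta^2)(1-v^2)$, so $\varphi'(\theta+v)\le c_s\varphi'(\theta)\varphi'(v)$. Integrating in $v$ gives $1-\varphi\le c_s\varphi'$. Therefore

$$\varphi(\theta)\ge1-e^{-\theta/c_s}\ge\frac{\theta}{c_s+\theta}\qquad(0\le\theta\le1).$$

Now let $x$ attain (2) with $\|x\|_1=1$. Draw the $s$ vectors independently, each equal to $\mathrm{sign}(x_k)a_k$ with probability $|x_k|$. Since $x=(\mathbf I-\mathbf D^T\mathbf D)x$, each has mean $x_S/M$. Multilinearity gives $\mathbb E\sigma_j=\varphi(x_j/M)$, and by Cauchy–Schwarz

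$$\rho_s\ge\sum_{j\in S}x_j\varphi(x_j/M)\ge\sum_{j\in S}\frac{x_j^2}{c_sM+|x_j|}\ge\frac{P_1^2}{c_s\kappa+P_1}.$$

The test accepts when $\rho_s(2+4c_s\kappa)<1$. By (4) this cannot happen if $P_1\ge1/2$. If $P_1\le1/2-\delta$ and $\kappa P_1\le t$, the left side is at most $1-2\delta+4c_st$. This is below $1$ once $s>2\pi t^2/\delta^2$. ∎

Both lower bounds rest on the next lemma. The grouping of clauses follows [22], and the use of short fingerprints is in the spirit of [23]. Labelling problems were encoded by linear subspaces in [24]. The feature we need here is that the number $q$ of blocks can be small while the gap is almost $q$.

**Lemma 1** *Let $\Phi$ be a 3-CNF formula with $m$ clauses, $p$ a prime, and $d\ge2$, $\ell\ge1$ integers with $p^2d\le m$. Put $q=d^\ell$ and $h=2p/\gamma$. Take a prime $\Lambda\in[6mq^8,12mq^8]$ and set*

$$n_0:=q\,2^{6\ell m/p}+\Lambda^{1+d^2}. \tag{5}$$

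*In time $n_0^{O(1)}$ one can construct a rational subspace $V\subset\mathbb R^n$, with $\Lambda\le n\le n_0$, having the following properties. We write its vectors as $u=(\mu/q,\nu/\Lambda)$, where $\mu$ has $q$ blocks $\mu_v$ and $\nu$ has $\Lambda$ blocks $\nu_z$.*

1. *If $\Phi$ is satisfiable, then for some $u\in V$ all the blocks $\mu_v,\nu_z$ are standard basis vectors.*
2. *If $\Phi$ is $\gamma$-unsatisfiable, then every $u\in V$ satisfies*
$$\|\mu\|_2\le\sqrt{10h^\ell}\,\|u\|_1,\qquad\sum_v\|\mu_v\|_2\le4h^\ell\|u\|_1. \tag{6}$$

**Proof.** *Groups of clauses.* Let $e$ be least with $p^{e-1}\ge d$, so that $p^e\le m$. Distribute the clauses over the points of $\mathbb F_p^e$, with at most $2m/p^e$ at each point. Choose $d$ distinct linear hyperplanes. Group $i$ consists of the clauses on the $i$-th hyperplane, and $X_i$ is its set of variables. Thus $\mathrm{card}(X_i)\le6m/p$.

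The hyperplanes are pairwise independent events of probability $1/p$. By Chebyshev's inequality, any $j$ of them miss at most a fraction $(p-1)/j$ of the points. An assignment satisfying $j\ge h$ groups therefore violates fewer than $\gamma m$ clauses.

For $v\in\{1,\dots,d\}^\ell$, a *label* of $v$ is an assignment to $\bigcup_{i\in v}X_i$ that satisfies all the groups occurring in $v$. The coordinates of $\mu_v$ are indexed by these labels.

*Fingerprints.* Number the variables within $1,\dots,3m$. For an assignment $a$ to a set $X$ and for $z\in\mathbb F_\Lambda$, put $f_z(a)=\sum_{k\in X}a_kz^k$. Two different assignments to $X$ have the same fingerprint for at most a fraction $3m/\Lambda\le q^{-8}/2$ of the values $z$.

The coordinates of $\nu_z$ are indexed by the symmetric $d\times d$ matrices $T$ over $\mathbb F_\Lambda$. For a label $a$ of $v$, define

$$E_z(v,a):=\{T:\ T_{ij}=f_z(a|_{X_i\cap X_j})\text{ for all } i\in v,\ 1\le j\le d\}.$$

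For fixed $z$ and $v$, these sets are nonempty, and any two are equal or disjoint. Write $a\sim_z a'$ when they are equal. If $a\neq a'$, the diagonal entries show that this happens for at most a fraction $q^{-8}/2$ of the $z$. We define $V$ by the equations

$$\sum_{T\in E_z(v,a)}\nu_z(T)=\sum_{a'\sim_za}\mu_v(a')\qquad\text{for all } z,v,a. \tag{7}$$

If $a^*$ satisfies $\Phi$, put a unit mass in $\mu_v$ at the restriction of $a^*$, and a unit mass in $\nu_z$ at the matrix $(f_z(a^*|_{X_i\cap X_j}))_{i,j}$. Then (7) holds, which proves the first claim.

*The unsatisfiable case.* Let $u\in V$ with $\|u\|_1=1$. Then $\|\mu\|_1\le q$ and $\mathbb E_z\|\nu_z\|_1\le1$, where $z$ is uniform. Call $(v,a)$ *heavy* if $|\mu_v(a)|>q^{-2}$. There are at most $q^3$ heavy pairs.

Call $z$ *bad* if there are heavy pairs $(v,a),(v',a')$ and indices $i\in v$, $j\in v'$ such that $a$ and $a'$ have different restrictions to $X_i\cap X_j$ with the same fingerprint. The fraction of bad $z$ is at most $q^6\ell^2q^{-8}/2\le1/2$.

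Suppose $z$ is not bad, and fix $T$. Since $T_{ij}=T_{ji}$, any two heavy labels whose sets $E_z$ contain $T$ agree on their common variables. All these labels thus extend to one assignment, which satisfies fewer than $h$ groups. Hence $T$ lies in $E_z(v,a)$ for at most $h^\ell$ heavy pairs.

Let $\mu'$ be the heavy part of $\mu$. For such $z$, (7) gives

$$\|\mu'\|_1\le h^\ell\|\nu_z\|_1+\sum_{(v,a)\text{ heavy}}\ \sum_{a'\sim_za,\ a'\ne a}|\mu_v(a')|.$$

The mean of the double sum over all $z$ is at most $q^3\cdot q\cdot q^{-8}/2\le1/2$. Summing over the $z$ that are not bad, we obtain $\|\mu'\|_1\le2h^\ell+1\le3h^\ell$. The same argument for a single heavy pair gives $\|\mu'\|_\infty\le3$.

Finally, $\|\mu-\mu'\|_2^2\le q^{-2}\|\mu\|_1\le1/q$. It follows that $\|\mu\|_2^2\le9h^\ell+1/q$ and $\sum_v\|\mu_v\|_2\le3h^\ell+1$, which imply (6). ∎

**Proof of Theorem 3.** Apply Lemma 1 with a large constant $\ell$, with $d=\lfloor m^{1/4}\rfloor$, and with $p$ between $\log^{a_0}m$ and $2\log^{a_0}m$. Then every fixed power of $n_0$ is of the form (3).

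Pad the blocks $\mu_v$ with zeros to length $n$. Let $F$ be an $r\times n$ matrix of independent uniform signs, where $r=\lceil800q^2\log(2n)\rceil$. Put

$$\Delta:=\max_{\|y\|_1\le1}\frac{\|Fy\|_1-\mathbb E\|Fy\|_1}{r}\ \ge0.$$

Symmetrization and the contraction principle [25, Ch. 4] bound $\mathbb E\Delta$ by twice the expected sup norm of the average of the rows of $F$. Thus $\mathbb E\Delta\le2\sqrt{2\log(2n)/r}\le1/(10q)$. With probability at least $0.9$ we therefore have

$$\|Fy\|_1/r\le\|y\|_2+\|y\|_1/q\qquad\text{for all } y. \tag{8}$$

Define $Au:=\frac4{qr}(F\mu_v)_v$ and $Y:=\{(Au,u):u\in V\}$. If $\Phi$ is satisfiable, the vector of Lemma 1 has $\|Au\|_1=4$ and $\|u\|_1=2$. If $\Phi$ is $\gamma$-unsatisfiable, (6) and (8) give $\|Au\|_1\le20h^\ell q^{-1}\|u\|_1$ on $V$.

It remains to produce a dictionary. Take a rational matrix with kernel $Y$ and with columns $C_k$ of norm less than $1$. Choose rational vectors $w_k$ with disjoint supports and $\|w_k\|_2^2=1-\|C_k\|_2^2$. This takes polynomial time, since the binary expansion of $ab$ writes $a/b=ab/b^2$ as a short sum of rational squares.

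The unit vectors $(C_k,w_k)$ and $(C_k,-w_k)$ form a matrix with kernel $\{(x,x):x\in Y\}$. Complete them to a spanning family with as few standard basis vectors as possible. This creates no new linear relation.

Let $S$ consist of both copies of the coordinates of $Au$. Then

$$\mathrm{card}(S)=2qr=O(q^3m)=O(q^{3+4/\ell}).$$

In the satisfiable case $P_1\ge2/3$. In the $\gamma$-unsatisfiable case, with probability at least $0.9$, we have $P_1\le20h^\ell/q=q^{-1+o(1)}$. For $\ell$ and $m$ large this is at most $\min(1/4,\mathrm{card}(S)^{-1/3+\varepsilon})$. A polynomial-time separation would thus solve the gap problem in randomized time (3). ∎

## 5. UNIONS OF TWO BASES

We now place the subspace of Lemma 1 inside an almost perfectly incoherent pair of bases. For a matrix $W$ and a set $S_0$ of its rows, put

$$\widetilde P(S_0,W):=\max_{u\ne0}\frac{\|(Wu)_{S_0}\|_1}{\|u\|_1+\|Wu\|_1}.$$

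If $\mathbf U$ is orthogonal, then $\widetilde P(S,\mathbf U)=P_1(S,[\mathbf I,\mathbf U])$. On a finite field of characteristic $2$ we write $\chi(x)=(-1)^{\mathrm{Tr}\,x}$.

The first step replaces the constraint $u\in V$ by a large $\ell^1$ penalty.

**Lemma 2** *Let $V\subset\mathbb R^n$ be a rational subspace, $J$ a set of coordinates, and $g\in[1,n]$ a power of $2$. Let $b$ be the power of $4$ with $n\le\sqrt b<2n$. In polynomial time one can construct a rational matrix $W$ and a set $S_0$ of $b$ of its rows such that $W^TW=(g^2/b)\mathbf I$, all entries of $W$ have modulus at most $2g/b$, and the following hold.*

1. *For $u\in V$, $\ \|(Wu)_{S_0}\|_1\ge g\|u_J\|_2/\sqrt3$ and $\|(Wu)_{S_0^c}\|_1\le g\|u_{J^c}\|_2$.*
2. *If $\beta\ge1/n$ and $\|u_J\|_2\le\beta\|u\|_1$ on $V$, then $\widetilde P(S_0,W)\le g\beta$.*

**Proof.** Choose distinct $x_1,\dots,x_n$ in the field with $\sqrt b$ elements. Let $F$ be the $b\times n$ matrix with entries $\chi(ax_i+a'x_i^3)/\sqrt b$, whose rows are indexed by $(a,a')$. Its columns are orthonormal.

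No four distinct points $(x_i,x_i^3)$ sum to zero, because $x+y\neq0$ and $x^3+y^3$ determine $xy$. So the entries of $\sqrt b\,Fu$ have second moment $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. Hölder's inequality gives

$$\sqrt{b/3}\,\|u\|_2\le\|Fu\|_1\le\sqrt b\,\|u\|_2. \tag{9}$$

Build $F'$ in the same way with $b'$ rows, where $8n^3\le\sqrt{b'}<16n^3$. Write $u=u^0+u^1$ with $u^0\in V$ and $u^1\perp V$. Put $u'=u^0+\frac{n^2-1}{n^2+1}u^1$ and

$$Wu:=\frac g{\sqrt b}\Big(Fu'_J,\ \ Fu'_{J^c},\ \ \frac{2n}{n^2+1}F'u^1\Big).$$

Let $S_0$ be the first block. The map in parentheses is an isometry. If $u$ is a standard basis vector, both $u'$ and $\frac{2n}{n^2+1}u^1$ have $\ell^1$ norm at most $2$, which bounds the entries of $W$. The first claim follows from (9).

For the second claim, (9) applied to $F'$ shows that the third block has $\ell^1$ norm at least $2n\|u^1\|_2$. Hence

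$$\|(Wu)_{S_0}\|_1\le g\big(\beta\|u^0\|_1+\|u^1\|_2\big)\le g\beta\big(\|u\|_1+2n\|u^1\|_2\big)\le g\beta\big(\|u\|_1+\|Wu\|_1\big).\qquad∎$$

The second step plants $W$ in a Hadamard matrix, almost without changing $\widetilde P$.

**Lemma 3** *Let $0<\delta,\eta\le1/2$. Let $W$ be a rational $B\times n$ matrix with $W^TW=\lambda^2\mathbf I$, where $\lambda=2^{-i}\le1$. Suppose its entries have modulus at most $\omega\le\delta\lambda^2/8$, and let $S_0$ be a set of rows. In time polynomial in the length of $W$ and in $1/(\lambda\delta\eta)$, one can construct a rational orthogonal $N\times N$ matrix $\mathbf U$ and a set $S$ of its rows such that, for $\mathbf D=[\mathbf I,\mathbf U]$,*

$$M\le\frac{1+\delta}{\sqrt N},\qquad\kappa\le\frac{12\,\omega\,\mathrm{card}(S_0)}{\delta},\qquad0\le P_1(S,\mathbf D)-\widetilde P(S_0,W)\le\eta.$$

**Proof.** Put $\Theta=B/(\lambda\delta\eta)$, and note that $n\le B$ and $\omega\ge\lambda/\sqrt B$. We write $X\lesssim X'$ for $|X|\le\Theta^{O(1)}X'$, with an absolute exponent. Let $Q$ be a power of $2$ of the size of a sufficiently large fixed power of $\Theta$.

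*The Hadamard matrix.* Index $N=Q^2$ coordinates by $\mathbb F_Q^2$. The matrix $H_{\xi,\zeta}=\chi(\xi\cdot\zeta)/Q$ is symmetric and orthogonal. We use Weil's bound [26, Ch. 5]: a polynomial $\psi$ of odd degree $j$ satisfies $|\sum_x\chi(\psi(x))|\le(j-1)\sqrt Q$.

Consider the disjoint curves $\Gamma_y=\{(x,x^3+y):x\in\mathbb F_Q\}$. Weil's bound gives $|\sum_{\zeta\in\Gamma_y}\chi(\xi\cdot\zeta)|\le2\sqrt Q$ for $\xi\ne0$. Expanding the square, as in finite field restriction estimates [27], we get

$$\|(Hf)_{\Gamma_y}\|_1^2\le Q\|(Hf)_{\Gamma_y}\|_2^2\le\|f\|_2^2+2Q^{-1/2}\|f\|_1^2.$$

Since $\|f\|_2^2\le\|f\|_1\|Hf\|_1/Q$, it follows that

$$\|(Hf)_{\Gamma_y}\|_1\le2Q^{-1/4}\big(\|f\|_1+\|Hf\|_1\big)\qquad\text{for all } f\in\mathbb R^N. \tag{10}$$

*The planted vectors.* Let $r'$ be the power of $4$ in $[2\omega Q/\delta,\,8\omega Q/\delta)$, and put $r=r'/\lambda^2$. Then $r'\le r\le Q\lesssim r'$.

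Fix an $\mathbb F_2$-subspace $E\subset\mathbb F_Q$ with $r$ elements. Let $R$ be an $N\times n$ matrix whose columns lie on distinct curves $\Gamma_y$. Each column equals $\chi(x^5)/\sqrt r$ at $(x,x^3+y)$ for $x\in E$, and vanishes elsewhere. Define the $N\times B$ matrix $R'$ likewise, with $r'$ in place of $r$, and put $Z=R'W/\lambda$.

Let $\Omega$ be the union of the supports of the columns of $R'$, and let $S$ be the union of those indexed by $S_0$. Both $R$ and $Z$ have orthonormal columns, and

$$\|Ru\|_1=\sqrt r\,\|u\|_1,\qquad\|Zu\|_1=\sqrt r\,\|Wu\|_1,\qquad\|(Zu)_S\|_1=\sqrt r\,\|(Wu)_{S_0}\|_1. \tag{11}$$

The entries of $R$ and $Z$ are $\lesssim Q^{-1/2}$, and their columns have $\ell^1$ norm $\lesssim Q^{1/2}$. The indicator of $E$ is an average of additive characters, so Weil's bound in degree $5$ shows that the entries of $HR$ and $HZ$ are $\lesssim Q^{-1}$.

Consequently the entries of $Z^THR$ are $\lesssim Q^{-1/2}$. The matrix $G:=\mathbf I-Z^THR$ is therefore invertible, and the entries of $G^{-1}-\mathbf I$ are $\lesssim Q^{-1/2}$.

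*The second basis.* Put $Y=HR-Z$. Since $Y^TY=G+G^T$, the block Householder matrix $\mathbf I-YG^{-1}Y^T$ is orthogonal. We set

$$\mathbf U:=(\mathbf I-YG^{-1}Y^T)H=H-(HR-Z)\,G^{-1}(R-HZ)^T. \tag{12}$$

This matrix is rational, and $\mathbf UR=Z$ because $Y^THR=G$.

Expanding (12) shows that the entries of $\mathbf U-H-ZR^T$ are $\lesssim Q^{-3/2}$. Each row of $R$ and of $R'$ has at most one nonzero entry, so the entries of $ZR^T$ have modulus at most $\omega/r'\le\delta/(2Q)$. Hence $M\le(1+\delta)/Q$. The bound on $\kappa$ follows from $\mathrm{card}(S)=r'\,\mathrm{card}(S_0)$.

*The null space constant.* By (11), the vectors $x=Ru$ give $P_1\ge\widetilde P(S_0,W)$. Conversely, let $\|x\|_1+\|\mathbf Ux\|_1=1$, and put $v=G^{-1}(R-HZ)^Tx$. By (12),

$$\mathbf Ux-Zv=H(x-Rv).$$

We have $\sqrt r\,\|R^Tx\|_1\le\|x\|_1$, and the entries of $v-R^Tx$ are $\lesssim Q^{-1}$. By the choice of $Q$,

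$$\sqrt r\,\|v\|_1\le\|x\|_1+\eta/3.$$

In particular, $x-Rv$ and $\mathbf Ux-Zv$ both have $\ell^1$ norm $\lesssim1$. Since $\Omega$ is covered by $B$ curves, (10) gives $\|(\mathbf Ux-Zv)_\Omega\|_1\lesssim Q^{-1/4}$, so this norm is at most $\eta/3$. As $Zv$ is supported in $\Omega$, (11) now yields

$$\|(\mathbf Ux)_S\|_1\le\widetilde P(S_0,W)\big(\sqrt r\,\|v\|_1+\|Zv\|_1\big)+\eta/3\le\widetilde P(S_0,W)+\eta.\qquad∎$$

**Proof of Theorem 2.** Let $m$ be large, and apply Lemma 1 with $\ell=1$, so that $q=d$. Apply Lemma 2 with $J$ the coordinates of $\mu$ and with $g$ the power of $2$ in $[16\sqrt q/\delta,\,32\sqrt q/\delta)$. Then apply Lemma 3 with $\lambda=g/\sqrt b$, $\omega=2g/b$ and accuracy $1/q$. Its hypothesis on $\omega$ holds because $g\ge16/\delta$. The construction takes time $n_0^{O(1)}$, with an absolute exponent, and gives $\kappa\le24g/\delta$.

If $\Phi$ is satisfiable, Lemma 1 provides $u\in V$ with $\|u\|_1=2$, $\|u_J\|_2=q^{-1/2}$ and $\|u_{J^c}\|_2=\Lambda^{-1/2}$. Then $\|(Wu)_{S_0}\|_1\ge9/\delta$ and $\|(Wu)_{S_0^c}\|_1\le1$. Hence $P_1\ge1-\delta$.

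If $\Phi$ is $\gamma$-unsatisfiable, (6) allows $\beta=\sqrt{10h}/q$ in Lemma 2, so $P_1\le g\beta+1/q$. For a constant $C=C(\gamma,\delta)$ we obtain

$$\kappa\le C\sqrt q,\qquad P_1\le C\sqrt{p/q},\qquad\kappa P_1\le C^2\sqrt p. \tag{13}$$

For the first statement, choose a prime $p$ between $t^2/(2C^4)$ and $t^2/C^4$, and a constant $q$ with $C\sqrt{p/q}\le\eta$. Then (13) gives $P_1\le\eta$ and $\kappa P_1\le t$. By (5), for large $m$ both the construction time and $\langle\mathbf D\rangle$ are at most $2^{C'm/p}$, with $C'$ absolute. A separating algorithm with exponent $ct^2$ would solve the gap problem in time

$$O\big(2^{C'm/p}+2^{2cC'C^4m}\big).$$

This contradicts Gap-ETH if $c$ is small enough and $t_0$ is large enough.

For the second statement, choose $p$ between $\log^{a_0}m$ and $2\log^{a_0}m$, and $q=\lfloor m^{1/4}\rfloor$. For large $m$, (13) gives $P_1\le\min(\delta,\kappa^{-1+\varepsilon})$. A polynomial-time separation would solve the gap problem in time (3), contradicting ETH. ∎

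## 6. CONCLUSION

We have measured how much of the exact criterion of [1] an explicit condition can capture. For every constant $t\ge1$, the supports with $P_1\le\min(1/4,t/\kappa)$ can be certified in polynomial time. Under Gap-ETH, the best exponent has order $t^2$ as $t$ grows, and restricting to almost perfectly incoherent pairs of bases does not lower this order. These bounds concern all signals on a support at once, and do not affect the easy check for a single computed solution.

Two questions are left open. Our hard pairs of bases have coherence at most $(1+\delta)/\sqrt N$, and we do not know whether exact Hadamard matrices are equally hard. For arbitrary dictionaries, trying random sign patterns estimates $P_1$ within a factor $O(\mathrm{card}(S)^{1/2})$, by Khintchine's inequality. Theorem 3 conditionally excludes the exponents below $1/3$, using instances in which $\mathrm{card}(S)$ is polylogarithmic in $K$. We have not determined the correct exponent between $1/3$ and $1/2$.
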